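# TRUNCATING CONJUGATE GRADIENTS IN HALF-QUADRATIC OPTIMIZATION: A PARAMETER-FREE RULE OF OPTIMAL WORST-CASE ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Half-quadratic optimization reduces a regularized inverse problem to a sequence of positive definite systems, which are solved in practice by truncated conjugate gradients (CG). We ask when to truncate, and we count the total number of CG steps in exact arithmetic. Our main result is a truncation rule with no input parameter and no spectral information. Suppose the decrease achieved by $J$ CG steps has a lower bound, monotone in the objective value, that guarantees a target value in $N$ outer iterations. Then the rule reaches this value in at most $252JN$ steps, without knowing $J$ or $N$ and without convexity.

If the objective satisfies a Polyak-Łojasiewicz inequality with constant $\Lambda$ in the metric of the inner systems, and these have condition numbers at most $\kappa$, the rule divides the optimality gap by $e^L$, $L\geqslant1$, in $O(\Lambda\sqrt\kappa\,L)$ steps. No choice of truncation, even in hindsight, has a better worst-case order. In contrast, every rule that reads only the CG coefficients of the current system, and stops in bounded time on well-conditioned systems, needs $\Omega(\Lambda\kappa L)$ steps in the worst case, like steepest descent. For the Gauss quadrature criterion of Robini, Yang, and Zhu, with accuracy $\mu\leqslant1/16$ and delay $d$, the worst case over quadratic objectives has exact order $\kappa\sqrt\mu\,L/d$ for large $\kappa$.

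*Key words and phrases.* half-quadratic optimization, conjugate gradient method, stopping criteria, complexity, Łojasiewicz inequality, inverse problems.

## 1. Introduction

**1.1. Motivations and background.** Many reconstruction and restoration methods minimize an objective $\Theta:\mathbb R^n\to\mathbb R$ of the form

$$\Theta(x):=\sum_{k=1}^K\theta_k(\|A_kx-c_k\|),\tag{1.1}$$

whose terms express fidelity to the data or prior knowledge. We work under the conditions of [1, 2]:

- (C1) each potential $\theta_k$ is nondecreasing and nonconstant on $\mathbb R_+$;
- (C2) $\theta_k$ is continuous on $\mathbb R_+$ and $C^1$ on $(0,+\infty)$;
- (C3) $\theta_k^\dagger(t):=\theta_k'(t)/t$ is nonincreasing and bounded (it is extended to $0$ by continuity);
- (C4) the matrices $A_k$ attached to strictly increasing potentials have no common nonzero null vector.

The objective need not be convex. The matrix

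$$M(x):=\sum_k\theta_k^\dagger(\|A_kx-c_k\|)\,A_k^TA_k$$

is positive definite, and for all $x,y$,

$$\Theta(y)\leqslant\overline\Theta(x,y):=\Theta(x)+(y-x)^T\nabla\Theta(x)+\tfrac12\|y-x\|_{M(x)}^2\tag{1.2}$$

(see [2, Propositions 2.4 and 2.6]). The *fully half-quadratic* (FHQ) algorithm moves from $x$ to the minimizer of $\overline\Theta(x,\cdot)$. Its convergence is studied in [2–5].

On large problems, each inner system is solved approximately by CG. Labat and Idier [6] studied such truncated schemes and observed that early truncation can be much faster than accurate solution. Fornasier et al. [7] gave inner tolerances that preserve convergence in sparse recovery. Robini, Yang, and Zhu [1] proved that a fixed relative accuracy in the energy norm preserves convergence to a single stationary point for Kurdyka-Łojasiewicz objectives, and they derived rates per outer iteration.

The running time, however, is governed by the total number of CG steps, which [1] examines only experimentally. This number depends on when each inner solve is stopped. The error is not observable, so [1] uses the delayed estimate of Hestenes and Stiefel [8, 9]. That estimate is trustworthy when the delay is long enough, but the required delay is unknown. Adaptive delays [10] are heuristic, because CG can stagnate for any length of time before making progress [8, 11]. Truncated Newton methods face the same decision [12–14]. Recent total-cost bounds for other inner-outer methods, such as [15, 16], use inner tests specific to those methods.

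The difficulty is that there are two unknowns: the number $J$ of CG steps worth spending on a system, and the number $N$ of outer iterations needed. Slow progress can mean that the inner solves are too short, or that the outer iteration is itself slow. Lengthening the solves helps in the first case and wastes work in the second.

The closest results that we know concern restarts. The universal schedule of Luby, Sinclair, and Zuckerman [17], the grid search of Roulet and d'Aspremont [18], and the scheme of Renegar and Grimmer [19] adapt to unknown parameters at the price of logarithmic factors in total work. A constant factor is attainable for accelerated methods under quadratic growth [20], where one restart period is unknown and a run of that length removes a fixed fraction of the gap. We borrow doubling from this literature, and geometrically spaced decrease targets from [19].

**1.2. Contributions and organization.** Section 3 defines the cost of a truncated algorithm and the benchmark $JN$. Section 4 contains the main result, Theorem 4.3: one rule meets this benchmark up to an absolute constant, simultaneously for every $J$, every target value, and every monotone descent bound. The rule reads only scalars that CG already computes. A simpler rule has a small leading constant and an additive logarithmic term (Theorem 4.2).

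Section 5 turns this into rates. Under a Łojasiewicz inequality involving both the inner matrix and the preconditioner, the cost is at most a constant times the geometric mean of two familiar iteration bounds, those of exact FHQ and of preconditioned steepest descent (Theorem 5.2). This covers convex objectives and, asymptotically, nonconvex objectives with piecewise analytic potentials.

Sections 6 and 7 give lower bounds. Consider problems with Polyak-Łojasiewicz constant $\Lambda\geqslant8$ and inner condition numbers at most $\kappa$, where $\kappa\geqslant16$. The worst-case cost of dividing the gap by $e^L$, $L\geqslant1$, is as follows.

| Truncation | CG steps | Result |
|---|---|---|
| any counts, even chosen in hindsight | $\Omega(\Lambda\sqrt\kappa\,L)$ | Theorem 6.3 |
| our rule | $O(\Lambda\sqrt\kappa\,L)$ | Corollary 5.4 |
| any bounded memoryless rule | $\Omega(\Lambda\kappa L)$, with a constant depending on the rule | Theorem 6.5 |

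The last line includes the relative residual test, the Nash-Sofer test, and the Gauss quadrature criterion of [1]. We also show that exact control of the accuracy, and any schedule fixed in advance, can lose an unbounded factor against our rule (Proposition 6.6). Section 7 determines the worst-case order of the Gauss quadrature criterion on quadratic objectives for large $\kappa$. Section 8 discusses the scope of the results.

## 2. Notation

We write $\|z\|_M^2:=z^TMz$, and $M\preceq P$ if $P-M$ is positive semidefinite. The canonical basis vectors are $e_1,\dots,e_n$. The class of objectives (1.1) satisfying (C1)–(C4) is $\mathscr C_{\rm obj}$.

The preconditioner $P(x)$ is symmetric positive definite and continuous in $x$; examples are the identity and the Jacobi preconditioner. The CG iterates do not change when $P(x)$ is multiplied by a positive number. In the analysis we therefore scale it so that

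$$M(x)\preceq P(x)\preceq\kappa(x)M(x),\tag{2.1}$$

where $\kappa(x)$ is the ratio of the extreme eigenvalues of $P(x)^{-1}M(x)$. The algorithms never need this scaling.

Given a sequence $(x^{(p)})_p$, we fix a number $h\leqslant\inf_p\Theta(x^{(p)})$ and put

$$f(x):=\Theta(x)-h,\qquad f_p:=f(x^{(p)}).$$

Usually $h$ is $\inf\Theta$ or the limit value of the sequence. It is unknown to the algorithms.

## 3. The truncated algorithm and its cost

Let $\Theta\in\mathscr C_{\rm obj}$ and $x\in\mathbb R^n$, and abbreviate $g:=\nabla\Theta(x)$, $M:=M(x)$, $P:=P(x)$. The $j$th CG iterate $y^{(j)}(x)$, started from $x$, minimizes $\overline\Theta(x,\cdot)$ on

$$x+\operatorname{span}\{(P^{-1}M)^iP^{-1}g:0\leqslant i<j\}.$$

We call

$$\Delta_j(x):=\Theta(x)-\overline\Theta(x,y^{(j)}(x))=\tfrac12\sum_{i<j}\alpha_i\tau_i\tag{3.1}$$

the *gain* of $j$ steps. Here $\alpha_i$ is the $i$th step length and $\tau_i$ is the squared $P^{-1}$-norm of the $i$th residual [8, 9], so the gain is a by-product of CG.

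The gain is nondecreasing in $j$, and it reaches $\Delta_\infty(x):=\frac12\|g\|^2_{M^{-1}}$ after at most $n$ steps. By (1.2),

$$\Theta(y^{(j)}(x))\leqslant\Theta(x)-\Delta_j(x).\tag{3.2}$$

Comparing $y^{(1)}(x)$ with $x-P^{-1}g$ gives

$$\Delta_1(x)\geqslant\tfrac12\|g\|_{P^{-1}}^2\geqslant\Delta_\infty(x)/\kappa(x).\tag{3.3}$$

In the terminology of [1], $y^{(j)}$ has *accuracy* $\mu$ if $\Delta_j\geqslant(1-\mu)\Delta_\infty$. The *Gauss quadrature criterion* [1, (7.15)] with delay $d$ returns $y^{(j)}$ for the first $j>d$ such that

$$\Delta_j-\Delta_{j-d}\leqslant\mu\Delta_j.\tag{3.4}$$

**Definition 3.1** (Truncated sequence, cost). A *truncated FHQ sequence* satisfies $x^{(p+1)}=y^{(j_p)}(x^{(p)})$ with counts $j_p\geqslant1$. We call this outer iteration a *run* of length $j_p$, and we set $W_p:=j_0+\dots+j_{p-1}$. The *cost* $W(\varepsilon)$ is $W_p$ for the first $p$ with $f_p\leqslant\varepsilon$.

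A run is charged its nominal length even if CG terminates earlier. This can only inflate our upper bounds, and none of our lower bounds relies on it.

**Definition 3.2** (Descent bound). A *descent bound* on $[\varepsilon,F]$ is a nondecreasing function $\gamma$ with $0<\gamma(t)\leqslant t$. Its *iteration number* is

$$N:=\frac{\varepsilon}{\gamma(\varepsilon)}+\int_\varepsilon^F\frac{dt}{\gamma(t)}\ \geqslant\ 1+\ln\frac F\varepsilon.\tag{3.5}$$

To explain the name, suppose that the fixed count $J$ is used, that $F=f_0$, and that $\Delta_J(x^{(p)})\geqslant\gamma(f_p)$ while $f_p>\varepsilon$. Each run that ends above $\varepsilon$ satisfies

$$\int_{f_{p+1}}^{f_p}\frac{dt}{\gamma(t)}\geqslant\frac{f_p-f_{p+1}}{\gamma(f_p)}\geqslant1.$$

Hence at most $N$ runs are needed, and $W(\varepsilon)\leqslant JN$. This is the usual way to derive a rate from a gradient inequality. Our goal is to obtain this guarantee, up to a constant, for the best pair $(J,\gamma)$ without knowing it.

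## 4. A universal truncation rule

Our rules control the gain per CG step. Section 4.1 describes the common mechanism and bounds its work. Sections 4.2 and 4.3 initialize it in two different ways.

**4.1. The target loop.** Fix $\sigma\geqslant0$. Each *level* $k\in\mathbb Z$ has three attributes:

- a target gain per step, $\sigma_k:=2^{-k}\sigma$;
- an integer *allowance* $a_k$, which limits the length of its runs;
- the length $b_k$ of its latest failed run.

Level $k$ is *open* if $a_k>2b_k$. The initial allowances $a_k^0$ vanish for $k<0$.

> **Algorithm.** Target loop
>
> Set $a_k:=a_k^0$ and $b_k:=0$ for all $k$.
>
> **while** some level is open **do**
> 1. Let $k$ be the smallest open level.
> 2. Perform one run, stopping at the first $j\geqslant1$ such that $\Delta_j\geqslant\sigma_kj$ or $j=a_k$.
> 3. If $\Delta_j\geqslant\sigma_kj$ (*success*), add $j$ to $a_{k-1}$. Otherwise (*failure*), set $b_k:=j$.
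>
> **end while**

The new iterate is kept after a failure as well as after a success. Work that meets one target pays for an attempt at twice that target. A target that was missed is tried again only when the allowance exceeds twice the length of the failed run.

**Lemma 4.1** (Work of the target loop). *Let $J\geqslant1$ and let $\rho$ be positive and nondecreasing on $[\varepsilon,F]$. Consider a finite initial segment of the runs of the loop, and suppose each of them starts at a point $x$ with*

$$\varepsilon<f(x)\leqslant F\qquad\text{and}\qquad\max_{1\leqslant j\leqslant J}\frac{\Delta_j(x)}{j}\geqslant\rho(f(x)).\tag{4.1}$$

*Let $\mathcal K$ be the set of levels used, and let $\ell$ be the number of $k\in\mathcal K$ with $\sigma_{k-1}\leqslant\rho(F)$. The total length of these runs is at most*

$$6\int_\varepsilon^F\frac{dt}{\rho(t)}+9J\ell+2\sum_{k\in\mathcal K}a_k^0.\tag{4.2}$$

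*Proof.* Call level $k$ *attainable* at $x$ if $\sigma_k\leqslant\rho(f(x))$. By (4.1), a run at an attainable level has length at most $J$, and it can fail only if its length is less than $J$. Since $f$ does not increase, a level that is attainable now was attainable at all earlier runs. Therefore

$$b_k<J\quad\text{as long as level $k$ is attainable.}\tag{4.3}$$

Let $S$ be the total length of the successes, excluding the last run of the segment. Consider one of them, of length $j$, at level $k$, starting from $x^{(p)}$. Note that $f_{p+1}>\varepsilon$.

Suppose first that level $k-1$ is not attainable at $x^{(p)}$. Then $2\sigma_k>\rho(f_p)$, and (3.2) gives

$$j\leqslant\frac{f_p-f_{p+1}}{\sigma_k}\leqslant2\int_{f_{p+1}}^{f_p}\frac{dt}{\rho(t)}.$$

Successes of this kind have total length at most $2\int_\varepsilon^Fdt/\rho(t)$.

Suppose now that level $k-1$ is attainable. Then $k$ is one of the $\ell$ levels in the statement. It is itself attainable, so $j\leqslant J$. Level $k-1$ is not open, so (4.3) gives $a_{k-1}\leqslant2b_{k-1}<2J$ before the run. But $a_{k-1}$ includes the lengths of all earlier successes at level $k$. Hence successes of this second kind have total length less than $3J$ at each of the $\ell$ levels. We conclude that

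$$S\leqslant2\int_\varepsilon^F\frac{dt}{\rho(t)}+3J\ell.\tag{4.4}$$

It remains to count the failures. We count the last run as a failure that uses its full allowance, which can only increase the total. At a given level, each failure is more than twice as long as the previous one. Their total length is thus at most twice the final allowance, which is $a_k^0$ plus the length of the counted successes at level $k+1$. Summing over $\mathcal K$ bounds the length of all failures by $2S+2\sum_{k\in\mathcal K}a_k^0$. Adding $S$ and using (4.4) proves (4.2). □

**4.2. A simple rule.** *Rule A* is the target loop with $\sigma:=\Delta_1(x^{(0)})$ and $a_k^0:=1$ for all $k\geqslant0$. In the following bound, the most efficient count may differ from one iterate to the next.

**Theorem 4.2** (Adaptation to the best gain per step). *Let $\Theta\in\mathscr C_{\rm obj}$, let $(x^{(p)})_p$ be generated by Rule A, and let $\rho$ be a descent bound on $[\varepsilon,f_0]$. Suppose that every iterate with $f_p>\varepsilon$ satisfies $\kappa(x^{(p)})\leqslant\kappa$ and $\max_{j\leqslant J}\Delta_j(x^{(p)})/j\geqslant\rho(f_p)$. Then*

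$$W(\varepsilon)\leqslant6\int_\varepsilon^{f_0}\frac{dt}{\rho(t)}+11J\log_2\frac{4\kappa f_0}{\rho(\varepsilon)}.$$

*Proof.* We may assume $f_0>\varepsilon$. By (3.3), $\Delta_1(x^{(p)})\geqslant\rho(\varepsilon)/\kappa$ while $f_p>\varepsilon$. In particular $\rho(\varepsilon)/\kappa\leqslant\sigma\leqslant f_0$.

The smallest level $k\geqslant0$ with $\sigma_k\leqslant\rho(\varepsilon)/\kappa$ cannot fail during these runs, so it remains open. Every level used therefore has $\sigma_k\geqslant\rho(\varepsilon)/(2\kappa)$. The levels that contribute to $\ell$ or to $\sum_{\mathcal K}a_k^0$ also have $\sigma_k\leqslant f_0$. There are at most $\log_2(4\kappa f_0/\rho(\varepsilon))$ such levels. Apply Lemma 4.1. □

**4.3. Removing the logarithm.** The additive term arises because Rule A can fall to targets that are far too low, and then spends order $J$ steps on each level as it climbs back. We limit the fall by funding a sparse set of levels in advance, and we periodically reset the scale.

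> **Rule B.** For $T=1,2,4,8,\dots$, perform the following *phase*.
> 1. Perform one run of length $T$, and let $G$ be its gain.
> 2. Start a new target loop with $\sigma:=G/T$ and
> $$a_k^0:=\begin{cases}T/k&\text{if }k\in\{1,2,4,\dots,T\},\\0&\text{otherwise.}\end{cases}$$
> End the phase when no level is open, or as soon as the loop has used $20T$ CG steps. In the latter case, the current run is cut short.

**Theorem 4.3** (Universality). *Let $\Theta\in\mathscr C_{\rm obj}$ and let $(x^{(p)})_p$ be generated by Rule B. Let $q\geqslant0$, $J\geqslant1$, and $\varepsilon\in(0,f_q)$, and let $\gamma$ be any descent bound on $[\varepsilon,f_q]$, with iteration number $N$. There is an index $p\geqslant q$ with*

$$W_p\leqslant\max\{84W_q,\ 252JN\}$$

*such that $f_p\leqslant\varepsilon$ or $\Delta_J(x^{(p)})<\gamma(f_p)$.*

*In particular, if $q=0$ and $\Delta_J(x^{(p)})\geqslant\gamma(f_p)$ whenever $f_p>\varepsilon$, then*

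$$W(\varepsilon)\leqslant252JN.$$

*Proof.* Consider the first phase that starts at an index at least $q$ and has $T\geqslant3JN$. Since $T\geqslant3$, it has a predecessor. Either $T/2<3JN$, or the predecessor started before $q$, in which case its first run gives $T/2\leqslant W_q$. Thus $T\leqslant\max\{2W_q,6JN\}$.

All phases up to this one use fewer than $42T$ steps in total. It suffices to find the required iterate among the starting points of the runs of this phase. Suppose instead that they all satisfy

$$f_p>\varepsilon\qquad\text{and}\qquad\Delta_J(x^{(p)})\geqslant\gamma(f_p).$$

Let $F$ be the value of $f$ at the start of the phase, and put $u:=T/J\geqslant3N$. The loop satisfies (4.1) with $\rho:=\gamma/J$. Because $T\geqslant J$, the gain of the first run satisfies

$$\gamma(F)\leqslant G\leqslant f_q.\tag{4.5}$$

We first show that one level never closes. Let $k^*$ be the largest power of two not exceeding $u$. Then $k^*>u/2\geqslant\frac32N$. Since $\frac32\ln2>1$, (3.5) gives $2^{k^*}\geqslant f_q/\varepsilon$. Consequently

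$$J\sigma_{k^*}=\frac{2^{-k^*}G}{u}\leqslant\frac\varepsilon N\leqslant\gamma(\varepsilon).$$

A run at level $k^*$ therefore meets its target within $J$ steps. Its allowance is at least $T/k^*\geqslant J$, so it cannot fail. It follows that the loop uses only levels $k\leqslant k^*$, and that it ends by using all its $20T$ steps.

We now bound $\ell$. If $\sigma_{k-1}\leqslant\gamma(F)/J$, then $2^{1-k}\leqslant u$ by (4.5). The levels counted in $\ell$ thus lie in $[1-\log_2u,\,u]$, and

$$\ell\leqslant u+\log_2u\leqslant1.54\,u.$$

The initial allowances sum to less than $2T$. By Lemma 4.1, the loop uses at most

$$6JN+9\cdot1.54\,Ju+4T\leqslant(2+13.86+4)T<20T$$

steps. This is a contradiction. □

*Remark 1.* Theorem 4.3 compares guarantees. It does not say that Rule B follows the same path as a fixed count, or that it reaches the same stationary point of a nonconvex objective.

*Remark 2.* The proof uses only (3.2) and the fact that the gains are observable and nondecreasing in $j$. It applies to any inner solver with these properties. It also accommodates a setup cost of $c$ CG steps per outer iteration, for example for a factorization. Treating $c$ consecutive CG steps as one step gives a total cost, setup included, of at most $504(J+c)N$ when $q=0$.

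## 5. Cost under Łojasiewicz inequalities

To apply Theorem 4.3, we need a lower bound on the gain of $j$ steps. Lemma 5.1 provides one that does not involve the smallest eigenvalue. Its proof uses the Chebyshev polynomials of the fourth kind, which play a similar role in multigrid smoothing [21].

**Lemma 5.1** (Gain of a truncated run). *If $M\preceq P$, then*

$$\Delta_j\geqslant\tfrac12\,g^T\big(M+3j^{-2}P\big)^{-1}g.$$

*In particular, if $P\preceq\kappa M$, then*

$$\Delta_j\geqslant\frac{j^2}{j^2+3\kappa}\,\Delta_\infty.\tag{5.1}$$

*Proof.* By a change of coordinates, assume $P=I$ and $M=\operatorname{diag}(\lambda_i)$ with $0<\lambda_i\leqslant1$. The minimizing property of CG gives

$$2\Delta_j\geqslant\sum_i\frac{g_i^2}{\lambda_i}\big(1-r(\lambda_i)^2\big)$$

for every polynomial $r$ of degree at most $j$ with $r(0)=1$. Put $m:=2j+1$, and take the polynomial defined by $r(\sin^2\phi)=\sin(m\phi)/(m\sin\phi)$.

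We use the classical identity

$$\frac{m^2}{\sin^2(m\phi)}=\sum_{i=0}^{m-1}\frac1{\sin^2(\phi+i\pi/m)}.$$

Two of these angles are within $\pi/m$ of $\pi\mathbb Z$, and at least one of the two has $i\neq0$. For $t=\sin^2\phi>0$ with $r(t)\ne0$, it follows that

$$\frac1{t\,r(t)^2}\geqslant\frac1t+\frac{m^2}{\pi^2}\geqslant\frac1t+\frac{j^2}3.$$

Hence $1-r(t)^2\geqslant t/(t+3j^{-2})$ on $(0,1]$, which proves the lemma. □

For $\nu\in[1,2]$ and $0<\Lambda_M\leqslant\Lambda_P$, consider the inequality

$$\nabla\Theta(x)^T\Big(\frac{M(x)}{\Lambda_M}+\frac{P(x)}{\Lambda_P}\Big)^{-1}\nabla\Theta(x)\ \geqslant\ f(x)^\nu.\tag{5.2}$$

It implies $\Delta_\infty\geqslant f^\nu/(2\Lambda_M)$ and, by (3.3), $\Delta_1\geqslant f^\nu/(2\Lambda_P)$. The resulting iteration bounds are proportional to $\Lambda_M$ for exact FHQ and to $\Lambda_P$ for steepest descent on the surrogate, that is, for $j_p=1$.

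**Theorem 5.2** (Geometric mean bound). *Let $\Theta\in\mathscr C_{\rm obj}$, let $(x^{(p)})_p$ be generated by Rule B, and let $\varepsilon\in(0,f_q)$. Suppose that (5.2) holds at all $x^{(p)}$ with $p\geqslant q$ and $f_p>\varepsilon$. Suppose also that $f_q^{\nu-1}\leqslant2\Lambda_M$, which is automatic if $h=\inf\Theta$. Then*

$$W(\varepsilon)\leqslant\max\big\{84W_q,\ 1512\sqrt{\Lambda_M\Lambda_P}\;\omega\big\},\qquad\omega:=\varepsilon^{1-\nu}+\int_\varepsilon^{f_q}t^{-\nu}\,dt.$$

*Proof.* Take $J:=\lceil\sqrt{3\Lambda_P/\Lambda_M}\,\rceil\leqslant3\sqrt{\Lambda_P/\Lambda_M}$. Then

$$M+3J^{-2}P\preceq\Lambda_M\Big(\frac M{\Lambda_M}+\frac P{\Lambda_P}\Big).$$

By Lemma 5.1 and (5.2), $\Delta_J\geqslant\gamma(f)$ with $\gamma(t):=t^\nu/(2\Lambda_M)$. This is a descent bound on $[\varepsilon,f_q]$ with iteration number $2\Lambda_M\omega$, so Theorem 4.3 applies. If $h=\inf\Theta$, then $\gamma(f_q)\leqslant\Delta_J(x^{(q)})\leqslant f_q$ by (3.2), which gives the condition on $f_q$. □

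*Example 1* (Convex objectives). Let $\Theta$ be convex and $h=\min\Theta$. Suppose that for each iterate $x$ there is a minimizer $z$ with $\|x-z\|_{M(x)}\leqslant R_M$ and $\|x-z\|_{P(x)}\leqslant R_P$, where $R_M\leqslant R_P$. Since $f(x)\leqslant(x-z)^T\nabla\Theta(x)$, the Cauchy-Schwarz inequality gives (5.2) with $\nu=2$, $\Lambda_M=2R_M^2$, and $\Lambda_P=2R_P^2$. Thus

$$W(\varepsilon)=O(R_MR_P/\varepsilon),$$

with no assumption on the condition numbers.

*Example 2* (Bounded condition numbers). If

$$\|\nabla\Theta(x)\|^2_{M(x)^{-1}}\geqslant f(x)^\nu/\Lambda\qquad\text{and}\qquad\kappa(x)\leqslant\kappa,\tag{5.3}$$

then (5.2) holds with $\Lambda_M=2\Lambda$ and $\Lambda_P=2\kappa\Lambda$. The geometric mean is $2\Lambda\sqrt\kappa$.

**Definition 5.3** (The class $\mathscr P(\Lambda,\kappa)$). A *problem* consists of an objective in $\mathscr C_{\rm obj}$, a preconditioner, and a starting point. It belongs to $\mathscr P(\Lambda,\kappa)$ if (5.3) holds for all $x$ with $\nu=1$ and $h=\inf\Theta$.

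The first condition in (5.3) is then a Polyak-Łojasiewicz inequality. Since $\Delta_\infty\leqslant f$, we have $\Lambda\geqslant\frac12$. Theorem 5.2 and Example 2 give the following bound.

**Corollary 5.4** (Linear convergence). *On $\mathscr P(\Lambda,\kappa)$, Rule B satisfies*

$$W(\varepsilon)\leqslant3024\,\Lambda\sqrt\kappa\,\big(1+\ln(f_0/\varepsilon)\big)\quad\text{for all }\varepsilon\in(0,f_0).$$

For nonconvex objectives we use the following consequence of [1, Theorems 5.5, 6.8, and 7.2]. Let $\Theta\in\mathscr C_{\rm obj}$ be coercive, with piecewise analytic potentials in the sense of [1, Definition 6.7]. Every truncated FHQ sequence then has finite length and converges to a stationary point $x^*$. Moreover, with $h=\Theta(x^*)$, there are an integer $s\geqslant2$ and a constant $\Lambda\geqslant1$ such that

$$\|\nabla\Theta(x)\|^2_{M(x)^{-1}}\geqslant f(x)^{2-2/s}/\Lambda\quad\text{for $x$ near $x^*$ with $f(x)>0$.}\tag{5.4}$$

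The numbers $s$ and $\Lambda$ depend on the objective and on $x^*$, but not on the preconditioner.

**Corollary 5.5** (Nonconvex objectives). *Let $\Theta\in\mathscr C_{\rm obj}$ and use Rule B.*

(i) *If $\Theta$ is coercive with piecewise analytic potentials, and $x^*$, $s$, $\Lambda$ are as in (5.4), then for all sufficiently small $\varepsilon$,*

$$W(\varepsilon)\leqslant C\Lambda\sqrt{\kappa(x^*)}\times\begin{cases}\ln(1/\varepsilon)&\text{if }s=2,\\ \varepsilon^{2/s-1}&\text{if }s\geqslant3,\end{cases}$$

*where $C$ is an absolute constant.*

(ii) *Assume only that $\kappa(x^{(p)})\leqslant\kappa$ for all $p$, and let $h=\inf\Theta$. For every $\varepsilon\in(0,f_0)$, an iterate with $\Delta_\infty\leqslant2\varepsilon$ is produced within $756\sqrt\kappa\,f_0/\varepsilon$ CG steps.*

*Proof.* (i) The claim is trivial if some $f_p$ is zero. Otherwise choose $q$ so that $f_q\leqslant1$ and, for $p\geqslant q$, both (5.4) and $\kappa(x^{(p)})\leqslant2\kappa(x^*)$ hold. Apply Theorem 5.2 and Example 2 with $\nu=2-2/s$. We have $\omega\leqslant1+\ln(1/\varepsilon)$ if $s=2$, and $\omega\leqslant4\varepsilon^{2/s-1}$ if $s\geqslant3$. The term $84W_q$ does not depend on $\varepsilon$.

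(ii) Take $J:=\lceil\sqrt{3\kappa}\,\rceil\leqslant3\sqrt\kappa$, so that $\Delta_J\geqslant\frac12\Delta_\infty$ by (5.1). Apply Theorem 4.3 with $q=0$ and $\gamma\equiv\varepsilon$, for which $N=f_0/\varepsilon$. Since $\Delta_\infty\leqslant f$, each alternative in its conclusion implies $\Delta_\infty\leqslant2\varepsilon$. □

## 6. Lower bounds

A stopping test can be misled on one linear system. One might hope that later outer iterations expose the mistake. Lemma 6.2 rules this out: a convex objective can present the same system, up to the scale of its right-hand side, at every iteration and under every truncation.

From now on $h=\min\Theta$. For a positive definite matrix $M$ and a vector $b\neq0$, put

$$E_j:=\max\big\{2b^Tz-z^TMz:\ z\in\operatorname{span}\{b,Mb,\dots,M^{j-1}b\}\big\},\qquad\eta_j:=\frac{E_j}{b^TM^{-1}b}.$$

Thus $\eta_j$ is the fraction of the total gain that $j$ unpreconditioned CG steps obtain on $Mz=b$.

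**6.1. Repeating a prescribed system.** That CG can have arbitrary gains is classical [8, 11]. We use the following explicit form.

**Lemma 6.1** (Prescribed gains). *Let $\delta_1,\dots,\delta_n>0$ and $b=e_1$, and define $M$ by*

$$z^TMz=\sum_{i=1}^n\frac{(z_i-z_{i+1})^2}{\delta_i},\qquad z_{n+1}:=0.$$

*Then $E_j=\delta_1+\dots+\delta_j$ for $j\leqslant n$.*

*Proof.* The matrix $M$ is irreducible and tridiagonal, so the $j$th Krylov space is $\operatorname{span}\{e_1,\dots,e_j\}$. In the coordinates $t_i:=z_i-z_{i+1}$ on this space, the function to maximize is $\sum_{i\leqslant j}(2t_i-t_i^2/\delta_i)$. □

**Lemma 6.2** (Repetition). *Let $M$ be positive definite with condition number $\kappa_0$, let $b\ne0$, and let $\Lambda\geqslant8$. There are a convex, coercive, semialgebraic $\Theta\in\mathscr C_{\rm obj}$ and a starting point with $f_0>0$ such that the following hold, for both the identity and the Jacobi preconditioner.*

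(i) *The problem belongs to $\mathscr P(\Lambda,4\kappa_0)$.*

(ii) *Along every truncated FHQ sequence, each run is CG with a scalar preconditioner for the matrix $M$ and a nonzero multiple of $b$, up to a fixed orthogonal change of coordinates.*

(iii) *Along every such sequence, $\Delta_j(x^{(p)})=\eta_jf_p/\Lambda$ for all $j$, and*

$$\ln\frac{f_0}{f_p}\leqslant\frac3\Lambda\sum_{i<p}\eta_{j_i}.\tag{6.1}$$

*Proof.* We first construct a function of one variable that is flat near zero and has constant weight there. Flat sums of two potentials also appear in [1, Examples 3 and 5]. Let $\theta$ be the potential with $\theta(0)=0$ and $\theta^\dagger(t)=\max\{2-t,\frac34\}$. Put

$$\varphi(t):=\tfrac12\big(\theta(|t+1|)+\theta(|t-1|)\big),\qquad w(t):=\tfrac12\big(\theta^\dagger(|t+1|)+\theta^\dagger(|t-1|)\big).$$

Then $\frac34\leqslant w\leqslant\frac{11}8$ everywhere, and $w=1$ on $[-\frac14,\frac14]$. The function $\varphi$ is even, and

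$$2\varphi'(t)=\begin{cases}0&\text{on }[0,\frac14],\\ \frac34(1+t)+t^2-1&\text{on }[\frac14,1],\\ \frac34(1+t)+(t-1)(3-t)&\text{on }[1,\frac94],\\ \frac32t&\text{on }[\frac94,+\infty).\end{cases}$$

So $\varphi$ is convex and constant on $[-\frac14,\frac14]$, and $\varphi''\geqslant\frac18$ almost everywhere outside this interval.

Every symmetric matrix is orthogonally similar to one with constant diagonal, so we may assume that $M$ has constant diagonal. Scale $b$ so that $b^TM^{-1}b=1$. Since $M^{-1/2}b$ is a unit vector, there is a square matrix $C$ with $C^TC=M$ and first row $b^T$. With $a:=1/\Lambda\leqslant\frac18$ and $u:=Cx$, define

$$\Theta(x):=\tfrac a2u_1^2+(1-a)\varphi(u_1)+\sum_{i=2}^n\varphi(u_i).$$

This is a convex, coercive, semialgebraic member of $\mathscr C_{\rm obj}$. Its inner matrix is

$$M(x)=C^T\operatorname{diag}\big(a+(1-a)w(u_1),\,w(u_2),\dots,w(u_n)\big)\,C.$$

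(i) We have $\frac34M\preceq M(x)\preceq\frac{11}8M$, and the diagonals satisfy the same inequalities. For either preconditioner, $\kappa(x)\leqslant(11/6)^2\kappa_0\leqslant4\kappa_0$.

In the variables $u$, the objective is a sum of $n$ even convex functions $\psi_i(u_i)$. Each has second derivative at least $a$ almost everywhere outside its set of minimizers. Integrating $((\psi_i')^2)'\geqslant2a\psi_i'$ on $\mathbb R_+$ gives $(\psi_i')^2\geqslant2a(\psi_i-\min\psi_i)$. Hence

$$\|\nabla\Theta(x)\|^2_{M(x)^{-1}}\geqslant\tfrac8{11}\sum_i\psi_i'(u_i)^2\geqslant\tfrac{16}{11}\,af(x)\geqslant f(x)/\Lambda.$$

(ii) and (iii). On the box $\|u\|_\infty\leqslant\frac14$,

$$M(x)=M,\qquad\nabla\Theta(x)=au_1b,\qquad f(x)=\tfrac a2u_1^2.$$

Let $z_j$ be the $j$th CG iterate for $Mz=b$, started from zero. It satisfies $b^Tz_j=\|z_j\|_M^2=\eta_j$. A run of length $j$ from a point of the box makes the step $-au_1z_j$ and has gain $a\eta_jf(x)$. Denoting the new coordinates by $u^+$, we obtain

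$$u_1^+=(1-a\eta_j)u_1,\qquad\|u^+-u\|=a|u_1|\sqrt{\eta_j}\leqslant\frac{|u_1|-|u_1^+|}{\sqrt{\eta_1}}.$$

Start from $u=te_1$, where $t>0$ and $t(1+\eta_1^{-1/2})\leqslant\frac14$. The last inequality telescopes, so by induction every truncated sequence stays in the box. Finally,

$$f_{p+1}=(1-a\eta_{j_p})^2f_p\geqslant\exp(-3a\eta_{j_p})\,f_p,$$

because $a\eta_{j_p}\leqslant\frac18$. This proves (6.1). □

**6.2. All truncation rules.** The next theorem shows that the order in Corollary 5.4 cannot be improved.

**Theorem 6.3** (Optimal order). *Let $\Lambda\geqslant8$ and $\kappa\geqslant16$. There is a convex problem in $\mathscr P(\Lambda,\kappa)$, with the identity or the Jacobi preconditioner, on which every truncated FHQ sequence satisfies*

$$W(\varepsilon)\geqslant\tfrac1{24}\,\Lambda\sqrt\kappa\,\ln(f_0/\varepsilon)\quad\text{for all }\varepsilon\in(0,f_0).$$

*Proof.* Let $n:=\lfloor\sqrt\kappa/4\rfloor\geqslant\sqrt\kappa/8$, and take all $\delta_i=1$ in Lemma 6.1. Then $z^TMz\leqslant4\|z\|^2$. The Cauchy-Schwarz inequality gives $z_i^2\leqslant n\,z^TMz$ for each $i$, so $\kappa_0\leqslant4n^2\leqslant\kappa/4$. Apply Lemma 6.2. Since $\eta_j\leqslant j/n$, (6.1) gives $\ln(f_0/f_p)\leqslant3W_p/(\Lambda n)$. □

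*Remark 3.* The same example shows that Theorem 5.2 has the right order for every $\nu\in[1,2]$. Multiply $\Theta$ by a constant so that $f_0=2\varepsilon$. Then (5.2) holds on $\{f\leqslant f_0\}$ with $\Lambda_M=2\Lambda(2\varepsilon)^{\nu-1}$ and $\Lambda_P=\kappa\Lambda_M$. In this case $\sqrt{\Lambda_M\Lambda_P}\,\omega\leqslant8\Lambda\sqrt\kappa$, while $W(\varepsilon)\geqslant\Lambda\sqrt\kappa\,(\ln2)/24$.

**6.3. Memoryless rules.**

**Definition 6.4** (Bounded memoryless rule). A rule is *memoryless* if its decision to stop after step $j$ depends only on $n$, $j$, and the coefficients $\alpha_0,\dots,\alpha_{j-1},\tau_0,\dots,\tau_j$ of the current run. It is *bounded by $J$* if it stops within $J$ steps on every system, of any dimension, whose preconditioned condition number is at most 2.

CG converges at a uniform geometric rate on such systems. Thus, for any fixed tolerance $\mu>0$, the following rules are bounded and memoryless:

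- a fixed count;
- the relative residual test $\tau_j\leqslant\mu\tau_0$ of the type used in [12];
- the Nash-Sofer test $j(\Delta_j-\Delta_{j-1})\leqslant\mu\Delta_j$ [13];
- the Gauss quadrature criterion (3.4), with a fixed delay or with the delay $\lceil j/2\rceil$.

If a memoryless rule is not bounded, its first run can be arbitrarily long on quadratic problems with $\kappa\leqslant2$. Its cost then has no bound in terms of $\Lambda$, $\kappa$, and $f_0/\varepsilon$.

**Theorem 6.5** (Memoryless rules lose the square root). *Consider a memoryless rule bounded by $J$, and let $\Lambda,\kappa\geqslant8$. There is a convex problem in $\mathscr P(\Lambda,\kappa)$ of dimension $J+1$, with the identity or the Jacobi preconditioner, on which this rule satisfies*

$$W(\varepsilon)\geqslant49^{-J-1}\,\Lambda\kappa\,\ln(f_0/\varepsilon)\quad\text{for all }\varepsilon\in(0,f_0).$$

*On the same problem, Rule B costs at most $252(J+1)\Lambda\,(1+\ln(f_0/\varepsilon))$.*

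*Proof.* Let $n:=J+1$ and $b:=e_1$. Let $M_\zeta$ be tridiagonal, with diagonal $(6,\dots,6,\zeta)$ and adjacent entries equal to 1. The spectrum of $M_6$ lies in $[4,8]$. Lowering $\zeta$ until the matrix becomes singular makes the condition number tend continuously to infinity. Choose $\zeta\leqslant6$ so that $M_\zeta$ is positive definite with condition number $\kappa/4$, and apply Lemma 6.2.

For any multiple of $e_1$ as right-hand side, the first $J$ CG steps apply the matrix only to vectors in $\operatorname{span}\{e_1,\dots,e_J\}$. Their coefficients are therefore the same for $M_\zeta$ as for $M_6$ with the same scalar preconditioner. The rule stops within $J$ steps on the latter system, so $j_p\leqslant J$ for all $p$.

We now bound $\eta_J$. The leading $J\times J$ block of $M_\zeta$ is at least $4I$, so $E_J\leqslant\frac14$. Let $\lambda$ be the smallest eigenvalue of $M_\zeta$, with unit eigenvector $v$. Then $\lambda\leqslant32/\kappa\leqslant4$. The first $n-1$ rows of the eigenvalue equation read

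$$v_{i+1}=-(6-\lambda)v_i-v_{i-1},\qquad v_0:=0.$$

Hence $|v_i|\leqslant7^{i-1}|v_1|$, and so $v_1^2\geqslant48\cdot49^{-n}$. It follows that

$$b^TM_\zeta^{-1}b\geqslant\frac{v_1^2}\lambda\geqslant\tfrac32\,49^{-n}\kappa,\qquad\eta_J\leqslant\frac{49^n}{6\kappa}.$$

By (6.1), at least $2\cdot49^{-n}\Lambda\kappa\ln(f_0/\varepsilon)$ runs are needed. The bound for Rule B is Theorem 4.3 with the count $n$ and $\gamma(t)=t/\Lambda$. □

**6.4. Exact accuracy control and prescribed schedules.** Two other approaches might seem to remove the difficulty. One is to obtain a perfect error estimate. The other is to ignore the gains and use a schedule containing runs of all lengths. Neither has the universality of Rule B. For schedules, we use an averaging argument like that of [17].

**Proposition 6.6** (Unbounded losses). *Consider either*

(i) *a rule that solves every inner system to a fixed accuracy $\mu\in(0,1)$, or*

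(ii) *a sequence of counts $(j_p)_p$ prescribed independently of the problem.*

*For every $R>0$, there are a convex problem and an $\varepsilon\in(0,f_0)$ for which the cost is at least $R$ times that of Rule B.*

*Proof.* We use Lemmas 6.1 and 6.2 with $\Lambda=8$.

(i) Let $\delta_1=(1-\mu)/2$, and let $\delta_2,\dots,\delta_n$ be equal, with $\sum_i\delta_i=1$. Reaching accuracy $\mu$ takes at least $(1-\mu)n/2$ steps. On the other hand, $\Delta_1=(1-\mu)f/16$ along every sequence. By Theorem 4.3 with $J=1$, the cost of Rule B for $\varepsilon=f_0/2$ is bounded independently of $n$. Let $n\to\infty$.

(ii) Fix $m\geqslant1$, and choose $q$ with $W_q\geqslant m2^m$. For every $j\geqslant1$,

$$\sum_{i=1}^m2^i\min\{1,\,j^24^{-i}\}\leqslant4j.$$

Summing over the first $q$ counts shows that some $J\in\{2,4,\dots,2^m\}$ satisfies

$$\sum_{p<q}\min\{1,\,j_p^2/J^2\}\leqslant4L,\qquad L:=\frac{W_q}{mJ}\geqslant1.$$

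Take $\delta_i=2i-1$ for $i\leqslant J$. Append further positive terms with sum 1, so many that the dimension exceeds $j_0,\dots,j_{q-1}$. Then $\eta_j\leqslant\min\{1,j^2/J^2\}$ and $\eta_J\geqslant\frac12$.

Let $\varepsilon:=f_0e^{-2L}$. By (6.1), the schedule has $\ln(f_0/f_q)\leqslant\frac32L$, so its cost exceeds $W_q$. Theorem 4.3 with $\gamma(t)=t/16$ bounds the cost of Rule B by

$$252J\cdot16(1+2L)\leqslant252\cdot48\,W_q/m.$$

Let $m\to\infty$. □

## 7. The worst-case order of the Gauss quadrature criterion

The objectives of Section 6 have a continuum of minimizers when $n\geqslant2$, and the constant in Theorem 6.5 is crude. For the criterion (3.4), we obtain matching bounds, with a strongly convex quadratic example. It uses a two-cycle of restarted CG, a phenomenon studied by Forsythe [22].

**Theorem 7.1** (Cost of the Gauss quadrature algorithm). *Let $\mu\in(0,\frac1{16}]$ and $d\geqslant1$, and let $\kappa$ be sufficiently large in terms of $\mu$ and $d$. Under the criterion (3.4), the following hold.*

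(i) *On every problem in $\mathscr P(\Lambda,\kappa)$, and for all $\varepsilon\in(0,f_0)$,*

$$W(\varepsilon)\leqslant14\,\Lambda\,\frac{\kappa\sqrt\mu}d\,\big(1+\ln(f_0/\varepsilon)\big).$$

(ii) *There is a problem in $\mathscr P(\frac12,\kappa)$, with objective $\frac12\|M^{1/2}x\|^2$ and the identity or the Jacobi preconditioner, such that for all $\varepsilon\in(0,f_0)$,*

$$W(\varepsilon)\geqslant\frac1{50}\,\frac{\kappa\sqrt\mu}d\,\ln(f_0/\varepsilon).$$

*Proof.* Put $D:=d/\sqrt\mu\geqslant4d$.

(i) Consider one run from a point with $f>0$, and write $\eta_i:=\Delta_i/\Delta_\infty$. Continuing CG for $l$ steps gains at least as much as restarting it for $l$ steps. By (5.1), applied to the restarted system,

$$\eta_{i+l}-\eta_i\geqslant(1-\eta_i)\,\frac{l^2}{l^2+3\kappa}.\tag{7.1}$$

Thus $1-\eta_i$ is at least halved every $\lceil\sqrt{3\kappa}\,\rceil$ steps. The criterion holds once $1-\eta_{j-d}\leqslant\mu/2$. For large $\kappa$, the length $j$ of the run therefore satisfies

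$$j\leqslant d+\lceil\sqrt{3\kappa}\,\rceil\,\lceil\log_2(2/\mu)\rceil\leqslant\frac{7\kappa}{2D}.\tag{7.2}$$

We claim that $\eta_j\geqslant jD/(7\kappa)$. If $\eta_j\geqslant\frac12$, this follows from (7.2). Otherwise (5.1) gives $j^2<3\kappa$ and $\eta_j\geqslant j^2/(6\kappa)$. Also, for $\kappa\geqslant d^2$, (3.4) and (7.1) give

$$\mu\eta_j\geqslant\eta_j-\eta_{j-d}\geqslant\frac{d^2}{8\kappa}.$$

Multiplying these two lower bounds yields $\eta_j^2\geqslant j^2D^2/(48\kappa^2)$, which proves the claim.

Since $\Delta_\infty\geqslant f/(2\Lambda)$, we obtain $f_p\leqslant f_0\exp(-DW_p/(14\Lambda\kappa))$. This bounds the work of all runs that end above $\varepsilon$. The last run is bounded by (7.2), and $\Lambda\geqslant\frac12$, so (i) follows.

(ii) Let $m:=\lceil D\rceil\leqslant\frac54D$, $j:=m+2d$, and $n:=j+1$. The solution of $d\delta=\mu(m+2d\delta)$ is $\mu m/(d(1-2\mu))$, which lies in $(\sqrt\mu,1)$. Choose $\delta>\sqrt\mu$ slightly below this solution, so that

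$$d\delta<\mu(m+2d\delta)<1+(d-1)\delta.\tag{7.3}$$

Let $(\delta_1,\dots,\delta_j)$ consist of $d$ copies of $\delta$, then $m$ ones, then $d$ copies of $\delta$. Define the $n\times n$ matrices $H$, $S$, and $M$ by

$$z^THz=\sum_{i=1}^j\frac{(z_i-z_{i+1})^2}{\delta_i},\qquad S:=\operatorname{diag}H,\qquad M:=S^{-1/2}HS^{-1/2}+\lambda I,$$

where $\lambda:=2/(\kappa-1)$. Since $0\preceq H\preceq2S$, the condition number of $M$ is at most $\kappa$. Its diagonal is constant, so the two preconditioners give the same iterates.

Start at the point with gradient $b:=S^{-1/2}e_1$. After a diagonal change of variables, $E_i$ is the maximum of $2z_1-z^T(H+\lambda S)z$ on $\operatorname{span}\{e_1,\dots,e_i\}$. For $i\leqslant j$, Lemma 6.1 shows that $E_i\leqslant\delta_1+\dots+\delta_i$, with equality in the limit $\lambda\to0$.

For $d<i<j$, the window $\delta_{i-d+1},\dots,\delta_i$ contains a one, so its sum is at least $1+(d-1)\delta$. For $i=j$, its sum is $d\delta$. By the strict inequalities (7.3), the first run stops at exactly $j$ steps when $\kappa$ is large.

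Testing constant vectors $z$ gives $E_n\geqslant1/(\lambda\operatorname{tr}S)$. Therefore

$$\eta_j\leqslant2\lambda\Big(\sum_i\delta_i\Big)\Big(\sum_i\delta_i^{-1}\Big)\leqslant2\lambda\cdot\tfrac74D\cdot\tfrac{13}4D\leqslant\frac{24D^2}{\kappa-1},$$

which is at most $\frac12$ for large $\kappa$.

After the run, the gradient is nonzero and orthogonal to $e_1,\dots,e_j$, so it is a multiple of $e_n$. The matrix $M$ commutes with reversal of the coordinates. The next run is thus a scaled mirror image of the first, and so on. Every run has length $j\geqslant D$ and multiplies $f$ by $1-\eta_j\geqslant e^{-2\eta_j}$. Hence

$$W(\varepsilon)\geqslant\frac D{2\eta_j}\ln\frac{f_0}\varepsilon\geqslant\frac{\kappa-1}{48D}\ln\frac{f_0}\varepsilon\geqslant\frac\kappa{50D}\ln\frac{f_0}\varepsilon.\qquad□$$

*Remark 4.* For the values $(\mu,d)=(10^{-3},5)$ recommended in [1], we have $d/\sqrt\mu\approx158$. The quantity $\kappa\sqrt\mu/d$ exceeds $\sqrt\kappa$ only when $\kappa>2.5\times10^4$. Theorem 7.1 concerns ill-conditioned inner systems and does not conflict with the good performance reported there.

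## 8. Conclusion

In exact arithmetic, the inner solves of half-quadratic optimization can be truncated without tuning, at a cost within an absolute constant of the guarantee for the best fixed count. On $\mathscr P(\Lambda,\kappa)$, this gives the best worst-case order available to any truncation. Bounded memoryless tests, including the Gauss quadrature criterion, have a worst case at least linear in $\kappa$. The square-root dependence is recovered by carrying information about the observed gains from one inner system to the next.

The results have three limitations. First, the constants of Rule B are large and have not been optimized, and we report no experiments; Rule A is the more natural candidate for implementation. Second, optimality is among truncations of the FHQ iteration, so it says nothing about methods that add momentum or recycle Krylov spaces. Third, Theorem 6.5 does not cover existing rules with memory, such as the forcing terms of [14], and we do not know whether any of them is universal in the sense of Theorem 4.3.

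## References

[1] M. C. Robini, F. Yang, and Y. Zhu, *Inexact half-quadratic optimization for linear inverse problems*, SIAM J. Imaging Sci. **11** (2018), 1078–1133. Numbered statements refer to the version of September 4, 2017.

[2] M. C. Robini and Y. Zhu, *Generic half-quadratic optimization for image reconstruction*, SIAM J. Imaging Sci. **8** (2015), 1752–1797.

[3] P. Charbonnier, L. Blanc-Féraud, G. Aubert, and M. Barlaud, *Deterministic edge-preserving regularization in computed imaging*, IEEE Trans. Image Process. **6** (1997), 298–311.

[4] M. Nikolova and M. Ng, *Analysis of half-quadratic minimization methods for signal and image recovery*, SIAM J. Sci. Comput. **27** (2005), 937–966.

[5] M. Allain, J. Idier, and Y. Goussard, *On global and local convergence of half-quadratic algorithms*, IEEE Trans. Image Process. **15** (2006), 1130–1142.

[6] C. Labat and J. Idier, *Convergence of truncated half-quadratic and Newton algorithms, with application to image restoration*, technical report, IRCCyN, Nantes, 2007.

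[7] M. Fornasier, S. Peter, H. Rauhut, and S. Worm, *Conjugate gradient acceleration of iteratively re-weighted least squares methods*, Comput. Optim. Appl. **65** (2016), 205–259.

[8] M. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Natl. Bur. Stand. **49** (1952), 409–436.

[9] Z. Strakoš and P. Tichý, *Error estimation in preconditioned conjugate gradients*, BIT **45** (2005), 789–817.

[10] G. Meurant, J. Papež, and P. Tichý, *Accurate error estimation in CG*, Numer. Algorithms **88** (2021), 1337–1359.

[11] G. Meurant, *On prescribing the convergence behavior of the conjugate gradient algorithm*, Numer. Algorithms **84** (2020), 1353–1380.

[12] R. Dembo, S. Eisenstat, and T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal. **19** (1982), 400–408.

[13] S. Nash and A. Sofer, *Assessing a search direction within a truncated-Newton method*, Oper. Res. Lett. **9** (1990), 219–221.

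[14] S. Eisenstat and H. Walker, *Choosing the forcing terms in an inexact Newton method*, SIAM J. Sci. Comput. **17** (1996), 16–32.

[15] H. Li and X. Wang, *A near-optimal total complexity for the inexact accelerated proximal gradient method via quadratic growth*, arXiv:2604.04551, 2026.

[16] N. Yudin and A. Gasnikov, *Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems*, arXiv:2612.00355, 2026.

[17] M. Luby, A. Sinclair, and D. Zuckerman, *Optimal speedup of Las Vegas algorithms*, Inform. Process. Lett. **47** (1993), 173–180.

[18] V. Roulet and A. d'Aspremont, *Sharpness, restart, and acceleration*, SIAM J. Optim. **30** (2020), 262–289.

[19] J. Renegar and B. Grimmer, *A simple nearly optimal restart scheme for speeding up first-order methods*, Found. Comput. Math. **22** (2022), 211–256.

[20] T. Alamo, P. Krupa, and D. Limon, *Restart of accelerated first-order methods with linear convergence under a quadratic functional growth condition*, IEEE Trans. Automat. Control **68** (2023), 612–619.

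[21] J. Lottes, *Optimal polynomial smoothers for multigrid V-cycles*, Numer. Linear Algebra Appl. **30** (2023), e2518.

[22] G. Forsythe, *On the asymptotic directions of the s-dimensional optimum gradient method*, Numer. Math. **11** (1968), 57–76.
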